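# Boundary Geometry and the Precision of Regression Discontinuity Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Theory for multivariate regression discontinuity designs assumes a regular treatment boundary and treats irregularity as a source of error. We determine the minimax risk for a common treatment effect, conditionally on the running variables, for every measurable treatment region, in every dimension and at every order of smoothness. Up to constants that do not depend on the region, the risk is fixed by one curve: the probability that two nearby units receive different treatments. The rate for a straight boundary applies exactly when the region has finite perimeter. Fractal boundaries give polynomially faster rates. For regions of finite perimeter, with no further regularity, we find the exact asymptotic risk of the optimized estimator of Imbens and Wager. It undergoes a phase transition. Under a second-derivative bound and with at most four running variables, its error is of order $n^{-2/5}$, and it estimates the boundary average of the effect weighted by the density $p$. With $k\ge6$ running variables, the error is of order $n^{-(3k+1)/(k(k+3))}$ and the weight becomes $p^{3+1/k}$.

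## 1 Introduction

With several running variables, a regression discontinuity design assigns treatment on a region $A\subset\mathbb R^k$. The region may be cut out by test scores, by a river, or by an algorithm. Most applications report one effect for the whole boundary: this is so for 76 of the 82 studies surveyed by Cattaneo, Titiunik and Yu (2025c), who also note that geographic borders may be better described as fractals than as curves.

Imbens and Wager (2019) proposed an estimator that is defined for any $A$. It chooses weights on the outcomes, and thereby an average of treatment effects, to minimize worst-case mean-squared error. Because the weights come from a numerical program, it has remained unclear how accurate the estimator is, which feature of $A$ governs its accuracy, and what it estimates in large samples. This paper addresses these questions.

### 1.1 Optimized Estimation with an Arbitrary Treatment Region

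We observe independent and identically distributed $(X_i,W_i,Y_i)$, $i=1,\dots,n$, where $X_i$ has density $p$ on $\Omega=(0,1)^k$ and $W_i\in\{0,1\}$. We call the law of $(X_i,W_i)$ the *design*, and assume only that
$$\Lambda^{-1}\le p\le\Lambda,\qquad \Lambda^{-1}\le\mathbb P(W_i=1)\le1-\Lambda^{-1}.\tag{1}$$
The design is *sharp* if $W_i=1_A(X_i)$ for a measurable set $A$. Assignment may also be partly or wholly random. Given $(X_i,W_i)$, the outcome is Gaussian with mean $\mu_0(X_i)+W_i\tau(X_i)$ and variance $\sigma^2$.

For $s>0$ and $m=\lceil s\rceil-1$, let
$$[f]_s=\sup_{x\ne y\in\mathbb R^k}\|\nabla^mf(x)-\nabla^mf(y)\|\,/\,|x-y|^{s-m},$$
where $\|\cdot\|$ is the operator norm. For integer $s$ this is the essential supremum of $\|\nabla^sf\|$. We assume $[\mu_0]_s\le B$; Imbens and Wager take $s=2$. Their weighted estimator is $\sum_i\hat\gamma_iY_i$, where $\hat\gamma$ attains
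$$R_n=\min\Big\{\sigma^2\sum_i\gamma_i^2+B^2I(\gamma)^2:\sum_i\gamma_iW_i=1\Big\},\qquad I(\gamma)=\sup_{[f]_s\le1}\sum_i\gamma_if(X_i).\tag{2}$$
Conditionally on $\{X_i,W_i\}$, $R_n$ is its worst-case mean-squared error for
$$\bar\tau_n=\sum_i\hat\gamma_iW_i\tau(X_i).$$
Let $R_n^*$ be the conditional minimax risk over *all* estimators when $\tau$ is an unknown constant. Then $R_n^*\le R_n$.

### 1.2 What the Geometry Determines

Define the *discordance curve* of the design by
$$V(\varepsilon)=\varepsilon^{-k}\,\mathbb P\big(W_1\ne W_2,\ |X_1-X_2|\le\varepsilon\big).$$
For a border in the plane, $V(\varepsilon)/\varepsilon$ plays the role of its length measured with a ruler of size $\varepsilon$. Theorem 1 expresses both risks through $V$. For $s=2$ and $k\le4$, it gives
$$R_n^*\asymp R_n\asymp\inf_{0<\varepsilon\le1}\Big\{B^2\varepsilon^4+\frac{\sigma^2}{nV(\varepsilon)}\Big\}.$$
The lower bound holds for each design separately. The upper bound is attained by matching in disjoint sets of $k+3$ units. This gives formal support to the observation of Imbens and Wager that their weights resemble matching.

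Theorem 5 gives exact constants when $A$ has finite perimeter. For $k\le2s$, the risk is that of a univariate design whose density at the cutoff is the integral of $p$ over the boundary. For $k\ge2s+2$ this reduction fails. The risk is then determined by rare pairs of units that straddle the boundary at unusually small distances.

### 1.3 Related Work

Minimax linear estimation was developed by Donoho (1994) and applied to regression discontinuities by Armstrong and Kolesár (2018). Donoho's results imply $R_n\le1.25\,R_n^*$, but do not evaluate either risk. Gao (2018) found the asymptotic constant for one running variable and $s=2$.

With several running variables, the closest results concern regular boundaries. Cattaneo, Titiunik and Yu (2025a,b) analyze local polynomial methods along curves. Chen and Gao (2025) obtain the unconditional minimax rate $n^{-s/(2s+k-d)}$ for integrals over smooth $d$-dimensional submanifolds. We find the same exponent for fractional $d\le2s$, and a different one for the conditional risk when $d>2s$. That rough treatment variation can help under spatial confounding is known in random field models; see Engh (2026) and the references there.

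Our upper bound corrects close pairs by a polynomial fitted at a larger scale. This idea is not ours. It descends from Abadie and Imbens (2011), and two-scale versions appear in Dobriban et al. (2026) and Aronow and Lopatto (2026) for variance estimation, and in Hou and Li (2026) for treatment effects under overlap. The last two papers also prove lower bounds for the worst density in a class. Our lower bound must hold for every given design, and rests instead on interpolating the treatment indicators.

The link between short-range differences and perimeter is due to Bourgain, Brezis and Mironescu (2001) and Dávila (2002); García Trillos and Slepčev (2016) develop it for point clouds. We also use the blow-up method of Fonseca and Müller (1992).

## 2 Formal Results

### 2.1 The Minimax Risk of Every Design

Let $\delta=n^{-1/k}$ be the typical spacing between units, and put
$$b(\varepsilon)=\varepsilon^{\min(s,1)}\max(\varepsilon,\delta)^{(s-1)_+},\qquad N(\varepsilon)=nV(\varepsilon)\min(1,n\varepsilon^k),$$
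$$r_n^2=\inf_{0<\varepsilon\le1}\big\{B^2b(\varepsilon)^2+\sigma^2/N(\varepsilon)\big\}.\tag{3}$$

**Theorem 1.** *Fix $k\ge1$, $s>0$, $\Lambda$, $B>0$, $\sigma>0$ and $\alpha\in(0,1)$. There are $C_0$ and $n_0$, depending only on these, such that for every design satisfying (1) and every $n\ge n_0$,*
$$\mathbb P\big(r_n^2/C_0\le R_n^*\le R_n\le C_0r_n^2\big)\ge1-\alpha.$$

The theorem follows from two propositions. The first produces about $N(\varepsilon)$ disjoint comparisons, each with bias of order $b(\varepsilon)$. The second shows that a smooth baseline can imitate an effect of that size, up to an error worth about $N(\varepsilon)$ observations. Their constants depend only on $k,s,\Lambda$. Let $J$ be the dimension of the space of polynomials of degree at most $m$.

**Proposition 2.** *If $\max(\varepsilon,\delta)\le c$, one can form $M$ weight vectors $\gamma$, supported on disjoint sets of $J+2$ units, each satisfying $\sum_i\gamma_iW_i=1$, $\max_i|\gamma_i|\le C$ and $I(\gamma)\le Cb(\varepsilon)$. Here $\mathbb EM\ge cN(\varepsilon)$ and $\operatorname{Var}M\le C\,\mathbb EM$.*

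**Proposition 3.** *Let $0<\varepsilon\le1$, and suppose that $\varepsilon\ge\delta$ or $k>2(s-1)$. There is a function $f$, depending on $\{X_i,W_i\}$, with*
$$[f]_s\le C/b(\varepsilon),\qquad\mathbb E\sum_i\big(W_i-f(X_i)\big)^2\le CN(\varepsilon).$$

Recall that $A$ has *finite perimeter* in $\Omega$ if the distributional gradient of $1_A$ is a finite measure there. Its total variation, written $\mathcal H$, is surface measure on the reduced boundary of $A$. For a piecewise smooth boundary, this is ordinary length or area.

**Corollary 4.** *Fix a design, and let $s\ge1$.*

*(a) If $V(\varepsilon)\asymp\varepsilon^{k-d}$ with $k-1\le d\le k$, then*
$$r_n\asymp\begin{cases}n^{-s/(2s+k-d)},&d\le2s,\\ n^{-(2sk-(s-1)d)/(k(2k-d+2))},&d>2s.\end{cases}$$

*(b) If the design is sharp and $A$ has finite perimeter, then (a) applies with $d=k-1$. For every other design, $r_n$ is of strictly smaller order than that rate.*

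### 2.2 Exact Risk and the Limiting Estimand

Now let $s\ge2$ be an integer. We need one constant for each of three regimes. The first is univariate:
$$\kappa_s=\inf\Big\{\int_{\mathbb R}\big(1_{\{r>0\}}-g(r)\big)^2dr:[g]_s\le1\Big\}.$$
For the second, let $\Pi_\lambda$ be a Poisson process of intensity $\lambda$ on $\mathbb R^k$, and let $Q_0=[-\frac12,\frac12]^k$. Put
$$\kappa(\lambda)=\lim_{T=2^j\to\infty}\frac1{\lambda T^k}\int_{\mathbb R}\mathbb E\inf_{[f]_s\le1}\sum_{z\in\Pi_\lambda\cap(re_1+TQ_0)}\big(1_{\{z_1>0\}}-f(z)\big)^2dr.\tag{4}$$
We show below that this limit exists. For the third, let $v_{k-1}$ be the volume of the unit ball of $\mathbb R^{k-1}$, and put
$$G=\sup\big\{\partial_1F(0):[F]_s\le1,\ F=0\text{ on }\Pi_1\cup\{0\}\big\},\qquad\kappa'_{s,k}=\frac{v_{k-1}\,\mathbb E[G^{-(k+1)}]}{(k+1)(k+2)(k+3)}.$$

**Theorem 5.** *Let $k,s\ge2$ be integers. Fix a sharp design satisfying (1), with $A$ of finite perimeter and $p$ continuous on $\bar\Omega$.*

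*(a) If $k\ne2s+1$, set*
$$(q,v,\kappa_*)=\begin{cases}(1/s,\ 1,\ \kappa_s),&k\le2s,\\ \big(k+1,\ 2+(s-1)(k+1)/k,\ \kappa'_{s,k}\big),&k\ge2s+2.\end{cases}$$
*Then $0<\kappa_*<\infty$, and*
$$R_n=(1+o_P(1))\,\frac{qB^2}{q+2}\left(\frac{2\sigma^2}{q\kappa_*B^2\int_\Omega(np)^v\,d\mathcal H}\right)^{2/(q+2)}.\tag{5}$$
*If moreover $\tau$ is $s$ times continuously differentiable on a neighborhood of $\bar\Omega$, then*
$$\bar\tau_n\to_P\int_\Omega\tau\,p^v\,d\mathcal H\Big/\int_\Omega p^v\,d\mathcal H.\tag{6}$$

*(b) If $k=2s+1$, then*
$$n^{2s/(2s+1)}R_n\to_P\Big(\inf_{c>0}\Big\{\frac c{\sigma^2}\int_\Omega p\,\kappa(c^kp)\,d\mathcal H+\frac1{B^2c^{2s}}\Big\}\Big)^{-1}\in(0,\infty).$$

Some treated units typically receive negative weights $\hat\gamma_i$. By (6), the estimand nevertheless converges to a convex average of effects. For $s=2$, the variational problem defining $\kappa_s$ reduces by symmetry to the one solved by Gao (2018), and $\kappa_2\approx0.0943$. For $k\le4$, formula (5) then reads
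$$R_n\approx4.01\,B^{2/5}\Big(\sigma^2\Big/n\int_\Omega p\,d\mathcal H\Big)^{4/5}.$$

## 3 Applications to Particular Designs

We take $s=2$ in this section.

### 3.1 A Fractal Border

Suppose the $\varepsilon$-neighborhood of $\partial A\cap\Omega$ has volume of order $\varepsilon^{k-d}$ in $\Omega$. Suppose also that each small ball centered on this boundary has a fixed fraction of its volume in each of $A\cap\Omega$ and $\Omega\setminus A$. Every discordant pair at distance at most $\varepsilon$ lies in the neighborhood. Conversely, each point within $\varepsilon/2$ of the boundary has volume of order $\varepsilon^k$ of the opposite region within distance $\varepsilon$. Hence $V(\varepsilon)\asymp\varepsilon^{k-d}$.

In the plane, the minimax error is therefore of order $n^{-2/(6-d)}$. This is $n^{-0.4}$ for a straight border and about $n^{-0.422}$ for a Koch snowflake, and it approaches $n^{-1/2}$ as $d\to2$. The program (2) attains these rates without being told $d$.

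### 3.2 Designs That Change with the Sample Size

Theorem 1 is uniform over designs, so the design may depend on $n$. Let $k\le4$. If treatment alternates over $K\ge2$ parallel strips of equal width, then $V(\varepsilon)\asymp\min(1,K\varepsilon)$ and $r_n\asymp\max\{(nK)^{-2/5},n^{-1/2}\}$. If instead a fair coin assigns treatment within distance $\Delta$ of a straight cutoff, then $V(\varepsilon)\asymp\Delta+\varepsilon$ and $r_n\asymp\min\{n^{-2/5},(n\Delta)^{-1/2}\}$. Thus about $n^{1/4}$ deterministic strips give the same rate as full randomization.

## 4 Discussion

The precision of a discontinuity design depends on how often close neighbors are treated differently. For regions of finite perimeter, this dependence reduces to an explicit boundary integral. We close with the limits of these results.

**Conditioning.** Our risks condition on $\{X_i,W_i\}$, as does (2). For $\varepsilon\ge\delta$, the function in Proposition 3 is non-random, so its lower bound also applies unconditionally with a known design. For $\varepsilon<\delta$, we make no claim about unconditional procedures, which might exploit knowledge of $p$.

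**Nonlinear estimators.** Theorem 1 covers all estimators. Theorem 5 is exact for the best linear estimator, and determines $R_n^*$ only within Donoho's factor of $1.25$.

**Other estimands.** We have not identified the limit of $\bar\tau_n$ when $k=2s+1$ or when the perimeter is infinite.

## 5 Appendix: Proofs

We write $\mathcal B(x,r)$ for a closed ball. We use the Efron–Stein inequality in the form $\operatorname{Var}Z\le\sum_i\mathbb E(Z-Z_{-i})^2$, where $Z_{-i}$ is computed with unit $i$ deleted.

### 5.1 The Discordance Curve

We first show that
$$V(L\varepsilon)\le CL\,V(\varepsilon)\quad(L\ge1),\qquad c\varepsilon\le V(\varepsilon)\le C\quad(\varepsilon\le1).\tag{7}$$
Let $\varrho(x,y)$ be the probability that independent units located at $x$ and $y$ have different treatments. It satisfies the triangle inequality. Let $S(\varepsilon)$ be its Lebesgue integral over pairs in $\Omega$ with $|x-y|\le\varepsilon$, so that $S(\varepsilon)\asymp\varepsilon^kV(\varepsilon)$.

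Cut the segment from $x$ to $y$ into $j$ equal pieces. The map from $(x,y)$ to the endpoints of any one piece has Jacobian $j^{-k}$. Hence $S(j\varepsilon)\le j^{k+1}S(\varepsilon)$, which gives the first claim. The lower bound follows because $V(\sqrt k)\ge c$. The upper bound follows from $p\le\Lambda$.

### 5.2 Proof of Proposition 2

Let $j=\lfloor1/\max(\varepsilon,\delta)\rfloor$ and $h=2/j$. Consider the cubes in $\bar\Omega$ of side $h$ with vertices in $j^{-1}\mathbb Z^k$. They fall into $2^k$ families, each with disjoint interiors. Any two points within distance $\varepsilon$ share a cube.

Call $J$ points of a cube *stable* if, after rescaling to the unit cube, their Vandermonde determinant for degree $m$ is at least $\eta$ in absolute value. The determinant is a nonzero polynomial. We can therefore choose $\eta=\eta(k,s,\Lambda)>0$ so that $J$ independent units in a cube are unstable with probability at most $2^{-J-1}$.

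A *matched set* consists of the following units in one cube: a treated unit $i$, a control $i'$ within distance $\varepsilon$ of it, and $J$ further units that are stable and share a treatment. Let $Pf$ be the polynomial interpolating $f$ at these $J$ units, and define $\gamma$ by
$$\sum_l\gamma_lf(X_l)=(f-Pf)(X_i)-(f-Pf)(X_{i'}).$$
Stability bounds the weights. Interpolation reproduces constants, so $\sum_l\gamma_lW_l=1$. For $s\le1$, we have $I(\gamma)\le\varepsilon^s$. For $s>1$, subtracting a Taylor polynomial shows that $|\nabla(f-Pf)|\le C[f]_sh^{s-1}$ on the cube. In both cases $I(\gamma)\le Cb(\varepsilon)$.

Let $M$ be the largest number of disjoint matched sets. Deleting a unit changes $M$ by at most one, and changes it only if the unit belongs to a fixed largest family. Thus $\operatorname{Var}M\le(J+2)\mathbb EM$.

To bound the mean, form $\lfloor n/j^k\rfloor\ge n/(2j^k)$ disjoint batches of $j^k$ units. A cube $Q$ has probability of order $j^{-k}$, so it contains exactly $J+2$ units of a given batch with probability at least $c$. Given this event, the last $J$ are stable and share a treatment with probability at least $2^{-J-1}$. Independently, the first two form a suitable pair with probability at least
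$$cj^{2k}\,\mathbb P\big(X_1,X_2\in Q,\ W_1\ne W_2,\ |X_1-X_2|\le\varepsilon\big).$$
Summing over batches and over the best of the $2^k$ families gives $\mathbb EM\ge cn(j\varepsilon)^kV(\varepsilon)\ge cN(\varepsilon)$. ∎

### 5.3 Proof of Proposition 3

For $\rho>0$, take a smooth nonnegative partition of unity $\{\psi_z\}$, obtained by scaling lattice translates of one function, with supports of diameter at most $\rho$. If all $c_z\in[0,1]$, then $[\sum_zc_z\psi_z]_s\le C\rho^{-s}$.

**The case $\varepsilon\ge\delta$.** Take $\rho=\varepsilon$. For each support meeting $\Omega$, choose a point $x_z\in\Omega$ in it and put $c_z=\mathbb P(W=1\mid X\in\mathcal B(x_z,\varepsilon))$. Set the other $c_z$ to zero. The conditioning event has probability at least $c\varepsilon^k$, so
$$\mathbb E\big[\psi_z(X_1)|W_1-c_z|\big]\le C\varepsilon^{-k}\,\mathbb E\big[\psi_z(X_1)1\{W_1\ne W_2,\ |X_1-X_2|\le2\varepsilon\}\big].\tag{8}$$
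Sum over $z$ and use (7). The function $f=\sum_zc_z\psi_z$ then satisfies $\mathbb E(W-f(X))^2\le\mathbb E|W-f(X)|\le CV(\varepsilon)$, as required.

**The case $\varepsilon<\delta$.** Write $b=b(\varepsilon)$ and $\rho_0=b^{1/s}$. Take $\rho=\rho_0$. Let $c_z=1$ if the support of $\psi_z$ contains a treated unit, and $c_z=0$ otherwise. For a control $i$, let $\Delta_i$ be its distance to the nearest treated unit.

The function $f_0=\sum_zc_z\psi_z$ fits every treated unit exactly, and also every control with $\Delta_i>\rho_0$. The expected number of controls with $\Delta_i\le\varepsilon$ is at most $n^2\varepsilon^kV(\varepsilon)=N(\varepsilon)$. If $s\le1$, then $\rho_0=\varepsilon$ and we are done.

Suppose now that $s>1$, so that $\beta=k/(s-1)>2$. We repair $f_0$ at most of the controls with $\varepsilon<\Delta_i\le\rho_0$.

*Step 1: local affine fits.* Put $\rho(u)=\delta u^{1/(s-1)}$. Then
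$$n\rho(u)^k=u^\beta,\qquad(u/\varepsilon)\rho(u)=\rho(u)^s/b,\qquad\rho(\varepsilon/\rho_0)=\rho_0.\tag{9}$$
Fix such a control $i$. At stage $j$ we hold a set $S_j$ of $j+1$ affinely independent units, a number $u_j\ge\varepsilon/\rho_0$, and an affine function with slope at most $u_j/\varepsilon$ that fits $W$ on $S_j$. Initially, $S_1$ consists of $i$ and its nearest treated unit, and $u_1=\varepsilon/\Delta_i$. We apply the first applicable rule:

1. If $u_j\ge1$, declare failure.
2. If $\mathcal B(X_i,\rho(u_j))$ contains no unit outside $S_j$, declare success.
3. If $j=k$, declare failure.
4. Add a new unit from that ball. If its distance to the affine hull of $S_j$ is $\theta\rho(u_j)$, put $u_{j+1}=3u_j/\theta$.

In rule 4, $0<\theta\le1$ almost surely. By (9), the old affine function misses the new value by at most $1+u_j\rho(u_j)/\varepsilon\le2u_j\rho(u_j)/\varepsilon$. An affine correction that vanishes on $S_j$ thus needs slope at most $2u_j/(\theta\varepsilon)$. This preserves the slope bound.

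*Step 2: failures are rare.* We take a union bound over the ordered lists of units that can be added. The total weight of failing continuations from stage $j$ is at most $\phi_j(u_j)$, where $\phi_j(u)=1$ for $u\ge1$ and, for $u<1$,
$$\phi_k(u)=Cu^\beta,\qquad\phi_j(u)=Cu^\beta\int_0^1\phi_{j+1}(3u/\theta)\,\theta^{k-j-1}d\theta.$$
Indeed, there are at most $n$ choices for the new unit, its density is at most $\Lambda$, and the affine hull has codimension $k-j$ and passes through $X_i$.

Backward induction gives $\phi_j(u)\le C\min(1,u)^{\beta+k-j}$, because $\beta>1$ implies
$$\int_0^\infty\min(1,3u/\theta)^{\beta+k-j-1}\theta^{k-j-1}d\theta=Cu^{k-j}.$$
By (7), the expected number of discordant pairs at distance in $(2^l\varepsilon,2^{l+1}\varepsilon]$ is at most $C2^{l(k+1)}N(\varepsilon)$. Each contributes at most $C2^{-l(\beta+k-1)}$. Summing over $l$ gives, for $K\ge1$,
$$\mathbb E\,\#\{i:\Delta_i>K\varepsilon,\ i\text{ fails}\}\le CK^{2-\beta}N(\varepsilon).\tag{10}$$

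*Step 3: gluing.* A successful control $i$ has a final radius $\rho_i\in[\rho_0,\delta)$ and an affine function $\ell_i$ with slope at most $\rho_i^{s-1}/b$. The ball $\mathcal B(X_i,\rho_i)$ contains at most $k+1$ units, and $\ell_i$ fits all of them.

Fix a smooth $\chi$ with values in $[0,1]$, support in $\mathcal B(0,1/2)$ and $\chi(0)=1$. Put $\chi_i=\chi((\cdot-X_i)/\rho_i)$. Starting from $f_0$, apply the updates
$$f\leftarrow(1-\chi_i)f+\chi_i\ell_i$$
in order of increasing radius. Each update moves every fitted value toward the corresponding $W_l$, and fits unit $i$ exactly.

A point lies in at most $k+1$ supports, since the ball with the largest radius among them contains all their centers. Put $\|g\|_\rho=\rho^{-s}\|g\|_\infty+[g]_s$, which is nonincreasing in $\rho$. Scaling and the product inequality for Hölder norms give
$$\|\chi_ig\|_{\rho_i}\le C\|g\|_{\rho_i},\qquad\|\chi_i\ell_i\|_{\rho_i}\le C/b,\qquad\|f_0\|_{\rho_0}\le C/b.$$
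Near any two given points, the final $f$ agrees with the function produced by only those updates whose supports contain one of the points. There are at most $2(k+1)$ of these, and their radii increase. Therefore
$$\|f\|_\delta\le C/b(\varepsilon).\tag{11}$$
Finally, $f$ equals $1$ at treated units and lies in $[0,1]$ at controls. It vanishes at a control unless that control fails or has $\Delta_i\le\varepsilon$. The result follows from (10) with $K=1$. ∎

### 5.4 Proof of Theorem 1

By (7), $r_n\to0$ uniformly over designs. Choose $\varepsilon$ at which the objective in (3) is at most $2r_n^2$. Then $\varepsilon\to0$ and $N(\varepsilon)\to\infty$ uniformly. By Proposition 2 and Chebyshev's inequality, $M\ge cN(\varepsilon)$ with probability tending to one. Averaging the $M$ weight vectors gives $R_n\le Cr_n^2$.

For the lower bound, $B^2b(\varepsilon)^2N(\varepsilon)$ is continuous, tends to zero with $\varepsilon$, and is of order $n$ at $\varepsilon=1$. Choose $\varepsilon$ at which it equals $\sigma^2$, so that $r_n^2\le2B^2b(\varepsilon)^2$. If $\varepsilon<\delta$, then $\sigma^2\le CB^2n^{1-2s/k}$, which forces $k\ge2s$ for large $n$. Thus Proposition 3 applies in either case.

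Take its $f$, and put $t=Bb(\varepsilon)/C$. Both $(\tau,\mu_0)=(0,0)$ and $(\tau,\mu_0)=(t,-tf)$ are admissible. By Markov's inequality, with probability at least $1-\alpha/2$ the squared distance between their mean vectors is at most $C\sigma^2/\alpha$. Le Cam's two-point bound then gives $R_n^*\ge c_\alpha t^2$. ∎

### 5.5 Proof of Corollary 4

For (a), balance the two terms of (3). The balancing radius is at least of order $\delta$ exactly when $d\le2s$. It is then of order $n^{-1/(2s+k-d)}$. Otherwise it solves $\varepsilon^2\delta^{2s-2}\asymp n^{-2}\varepsilon^{d-2k}$. Substitution gives the rates.

For (b), finite perimeter implies $\int_{\Omega\cap(\Omega-z)}|1_A(x+z)-1_A(x)|\,dx\le|z|\mathcal H(\Omega)$. With (7), this gives $V(\varepsilon)\asymp\varepsilon$.

Conversely, suppose $V(\varepsilon)/\varepsilon$ is bounded along a sequence $\varepsilon\to0$. The non-random functions $f$ constructed around (8) satisfy $\mathbb E|W-f(X)|\to0$. So the design is sharp, and $f\to1_A$ in $L^1(\Omega)$. Since $\nabla f=\sum_z(c_z-W)\nabla\psi_z$, inequality (8) with $|\nabla\psi_z|$ in place of $\psi_z$ gives $\int_\Omega|\nabla f|\le CV(\varepsilon)/\varepsilon$. Lower semicontinuity of total variation shows that $A$ has finite perimeter.

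Every other design therefore has $V(\varepsilon)/\varepsilon\to\infty$. Evaluate (3) at $\eta$ times the balancing radius for $d=k-1$. Letting $n\to\infty$ and then $\eta\to0$ proves the claim. ∎

### 5.6 Proof of Theorem 5

Let $a$ be a $C^s$ function on $\mathbb R^k$ with $\inf a>0$, bounded together with its derivatives up to order $s$. Define
$$D_n(a,t)=\inf_{[f]_s\le1/t}\sum_i\big(a(X_i)W_i-f(X_i)\big)^2,\qquad\Psi_n(a)=\inf_{t>0}\Big\{\frac{D_n(a,t)}{\sigma^2}+\frac1{B^2t^2}\Big\}.$$
We use a form of Donoho's duality. On $\mathbb R^n$, the seminorm
$$w\mapsto\inf_f\Big\{\sigma^{-2}\sum_i(w_i-f(X_i))^2+B^{-2}[f]_s^2\Big\}^{1/2}$$
has dual $\gamma\mapsto\{\sigma^2\sum_i\gamma_i^2+B^2I(\gamma)^2\}^{1/2}$. The Hahn–Banach theorem and the definition of the dual give
$$R_n=1/\Psi_n(1),\qquad\sum_i\hat\gamma_iW_ia(X_i)\le\big(\Psi_n(a)/\Psi_n(1)\big)^{1/2}.\tag{12}$$
The next two lemmas, proved below, evaluate $D_n$ under the assumptions of the theorem.

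**Lemma 6.** *Let $h\to0$. If $nh^k\to\infty$, then $D_n(a,h^s)/(nh)\to_P\kappa_s\int_\Omega a^{2+1/s}p\,d\mathcal H$. If $nh^k\to\lambda\in(0,\infty)$, then $D_n(1,h^s)/(nh)\to_P\int_\Omega p\,\kappa(\lambda p)\,d\mathcal H$.*

**Lemma 7.** *Let $k\ge2s+2$, $\varepsilon/\delta\to0$ and $n^2\varepsilon^{k+1}\to\infty$. Then $0<\kappa'_{s,k}<\infty$, and*
$$\frac{D_n(a,\varepsilon\delta^{s-1})}{n^2\varepsilon^{k+1}}\to_P\kappa'_{s,k}\int_\Omega a^{k+3}p^{2+(s-1)(k+1)/k}\,d\mathcal H.$$

For (a), put $t_n=n^{-v/(q+2)}$ and $K(a)=\kappa_*\int_\Omega a^{2+q}p^v\,d\mathcal H$. Here $\mathcal H(\Omega)>0$ by (1), and $0<\kappa_s<\infty$ by the compactness fact in Section 5.7. In both regimes, the lemmas say that $t_n^2D_n(a,ct_n)\to_PK(a)c^q$ for each $c>0$.

Since $D_n$ is nondecreasing in $t$, this convergence is locally uniform in $c$. Monotonicity also controls large $c$ in the infimum defining $\Psi_n$, while the second term there excludes small $c$. Hence
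$$t_n^2\Psi_n(a)\to_P\inf_{c>0}\Big\{\frac{K(a)c^q}{\sigma^2}+\frac1{B^2c^2}\Big\}=\frac{q+2}{qB^2}\Big(\frac{qK(a)B^2}{2\sigma^2}\Big)^{2/(q+2)}.$$
Taking $a=1$ proves (5).

To prove (6), let $\pi$ be the probability measure on $\Omega$ proportional to $p^v\mathcal H$. Cut $\tau$ off smoothly outside $\bar\Omega$, and take $a=1+\eta\tau$ for small $|\eta|$. By (12),
$$1+\eta\bar\tau_n\le\|1+\eta\tau\|_{L^{q+2}(\pi)}+o_P(1)=1+\eta\int\tau\,d\pi+O(\eta^2)+o_P(1).$$
Use both signs of $\eta$, and let $\eta\to0$.

For (b), apply the same monotonicity argument to Lemma 6 with $h=c\delta$. The limit is positive and finite by Theorem 1 and Corollary 4. ∎

### 5.7 Proof of Lemma 6

We begin with two preliminary facts.

*Blow-up.* Extend $A\cap\Omega$ to $\mathbb R^k$ by reflections in the faces of the cube. The extension has locally finite perimeter, and $\mathcal H(\partial\Omega)=0$ because the traces on the two sides of each face agree. Write $\nabla1_A=\nu\mathcal H$. De Giorgi's theorem (Ambrosio, Fusco and Pallara, 2000, Theorem 3.59) gives two limits for $\mathcal H$-almost every $x$. First, $(A-x)/h$ converges locally in measure to $H_x=\{z:z\cdot\nu_x>0\}$. Second, $h^{1-k}\mathcal H(x+h\,\cdot)$ converges locally weakly to surface measure on $\partial H_x$.

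*Compactness.* Call a set *unisolvent* if no nonzero polynomial of degree less than $s$ vanishes on it. Suppose measures $m_j$ on a fixed compact set converge weakly to a measure with unisolvent support, and that $[F_j]_s$ and $\int F_j^2dm_j$ are bounded. Then a subsequence of $F_j$ converges in $C^{s-1}_{\rm loc}$, and the limit inherits the bound on the seminorm. Indeed, the Taylor remainders are locally bounded, and the Gram matrices of the monomials have a positive definite limit. So the Taylor polynomials are bounded, and the Arzelà–Ascoli theorem applies.

Let $f_0$ be $a$ times a mollification of $1_A$ at radius $Lh$. Fix $L$ so large that $[f_0]_s\le h^{-s}/2$ for small $h$. The residuals $e_i=a(X_i)W_i-f_0(X_i)$ are bounded. The translation inequality for functions of bounded variation gives, for Borel $U$,
$$\mathbb E\sum_{X_i\in U}e_i^2\le Cnh\,\mathcal H\big(U+\mathcal B(0,Lh)\big).\tag{13}$$

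In this proof, the unit cube $Q_0$ may have any fixed orientation. For $T\ge1$, let $D(y)$ be the infimum defining $D_n(a,h^s)$ with the sum restricted to the tile $y+ThQ_0$. Put
$$\bar D=(Th)^{-k}\int D(y)\,dy.$$
This is the sum of $D(y)$ over a lattice tiling, averaged over translations of the tiling. In particular, $\bar D\le D_n$.

*Step 1: localization loses little.* We claim that
$$\lim_{T\to\infty}\limsup_n\ \mathbb E(D_n-\bar D)/(nh)=0.\tag{14}$$
Fix $\eta\in(0,1)$ and a smooth $\chi$ with values in $[0,1]$, support inside $Q_0$, and $\int\chi\ge1-\eta$. Call a tile *regular* if it lies in $\Omega$ and each of its $j^k$ congruent subcubes contains at least one unit and at least a fraction $1/(2\Lambda^2j^k)$ of the tile's units.

On a regular tile, let $f$ attain $D(y)$. Comparison with $f_0$ gives $\sum(f-f_0)^2(X_i)\le4\sum e_i^2$ over the tile. Hence each subcube contains a unit where $|f-f_0|\le Cj^{k/2}$. The function $F(z)=T^{-s}(f-f_0)(y+Thz)$ has $[F]_s\le2$. By compactness, its $C^{s-1}(Q_0)$ norm is as small as we wish if we take first $j$ and then $T$ large.

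With $\chi_y=\chi((\cdot-y)/(Th))$, Leibniz's rule now shows that
$$f_0+(1-\eta)\chi_y(f-f_0)$$
has $s$-th derivative at most $h^{-s}$ in norm. The terms with no derivative on $\chi_y$ contribute at most $(1-\eta/2)h^{-s}$, and the others at most $\eta h^{-s}/2$.

Use this function on regular tiles and $f_0$ elsewhere. The result is admissible for $D_n$. By convexity, its cost on a regular tile is at most $D(y)+\sum(1-(1-\eta)\chi_y(X_i))e_i^2$. Averaging over a uniformly random translation of the tiling gives
$$\mathbb E(D_n-\bar D)\le\sum_i\mathbb E\Big[e_i^2\big\{2\eta+\mathbb P(\text{the tile of }i\text{ is irregular}\mid X_i)\big\}\Big].$$
By (13), units within $\sqrt kTh$ of $\partial\Omega$ contribute $o(nh)$. For the other units, Chebyshev's inequality bounds the conditional probability by $\eta$ when $T$ is large, since $nh^k$ is bounded below. Another use of (13) proves (14).

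*Step 2: concentration.* Fix $T$ and a tiling. Given the tile counts, the variables $D(y)$ are independent, with means nondecreasing in the counts. Multinomial counts are negatively associated (Joag-Dev and Proschan, 1983), so the covariances between tiles are nonpositive. Also, $D(y)\le\sum e_i^2$ over the tile. Therefore
$$\operatorname{Var}\bar D\le C_T(nh^k+1)\,nh=o(n^2h^2),$$
where we use $k\ge2$.

*Step 3: the mean.* Let $w_h(y)=\mathbb ED(y)/(n(Th)^k)$ and $T'=\sqrt kT+L$. By (13), $w_h(y)\le Ch^{1-k}\mathcal H(\mathcal B(y,T'h))$. Fubini's theorem gives
$$\frac{\mathbb E\bar D}{nh}=\frac1h\int w_h(y)\,dy=\int\!\!\int_{|z|\le T'}\frac{w_h(x+hz)}{h^{1-k}\mathcal H(\mathcal B(x+hz,T'h))}\,dz\,d\mathcal H(x).\tag{15}$$
The integrand is bounded, and vanishes unless $x$ is within $O(h)$ of $\Omega$.

Fix a blow-up point $x\in\Omega$ and $|z|<T'$, and write $r=z\cdot\nu_x$. The denominator converges to the area of the slice $\{z':|z'|\le T',\ z'\cdot\nu_x=r\}$. The numerator converges to a function $U_x(r)$, as follows.

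If $nh^k\to\infty$, the rescaled empirical measure of the units in the tile converges weakly in probability, together with their labels. Compactness gives the lower limit of the minimum cost, and fixed competitors give the upper limit. Thus
$$U_x(r)=T^{-k}p(x)\inf_{[f]_s\le1}\int_{r\nu_x+TQ_0}\big(a(x)1_{H_x}-f\big)^2.$$
If $nh^k\to\lambda$ and $a=1$, the rescaled labeled points converge in total variation to $\Pi_{\lambda p(x)}$ labeled by $H_x$. Thus
$$U_x(r)=(\lambda T^k)^{-1}\,\mathbb E\inf_{[f]_s\le1}\sum_{\Pi_{\lambda p(x)}\cap(r\nu_x+TQ_0)}(1_{H_x}-f)^2.$$
In both cases the expectations converge, because $D(y)$ is at most a constant times the tile count. Also, $U_x(r)=0$ for $|r|\ge T'$. By dominated convergence, (15) tends to $\int_\Omega\int_{\mathbb R}U_x(r)\,dr\,d\mathcal H(x)$.

*Step 4: large tiles.* In the first case, competitors of the form $g(z\cdot\nu_x)$ give $\int U_x\le p(x)a(x)^{2+1/s}\kappa_s$, by Fubini's theorem and scaling. Conversely, restrict any competitor to the normal segments of half-length $T_0$ centered on $\partial H_x\cap(r\nu_x+(T-2T_0)Q_0)$. This gives
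$$\int U_x\ge p(x)\Big(1-\frac{2T_0}T\Big)^k\inf_{[g]_s\le1}\int_{-T_0}^{T_0}\big(a(x)1_{\{r>0\}}-g(r)\big)^2dr.$$
By compactness, the last infimum increases to $a(x)^{2+1/s}\kappa_s$ as $T_0\to\infty$. With Steps 1–3, this proves the first claim.

In the second case, $\int U_x\le p(x)\kappa_s$ by the same competitors. Splitting a cube into $2^k$ parts shows that $\int U_x$ is nondecreasing along $T=2^j$, so it converges.

It remains to check that the limit does not depend on the orientation of $Q_0$ relative to $\nu_x$. Apply Steps 1–3 to a half-space with uniform $p$, for arbitrary $\lambda$. The limit of $D_n/(nh)$ is then the area of the boundary times the limit in question, and $D_n$ does not involve $Q_0$. By rotation invariance of the Poisson process, $\int U_x\to p(x)\kappa(\lambda p(x))$. ∎

### 5.8 Proof of Lemma 7

Write $t=\varepsilon\delta^{s-1}$ and $N_0=n^2\varepsilon^{k+1}$. Finite perimeter gives $N(\varepsilon)\le CN_0$. For a point set $\omega$ and $u\in\mathbb R^k$, put
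$$G(\omega,u)=\sup\{u\cdot\nabla F(0):[F]_s\le1,\ F=0\text{ on }\omega\cup\{0\}\}.$$
Let $G_T^+=G(\omega\cap\mathcal B(0,T),u)$ if this intersection is unisolvent, and $G_T^+=\infty$ otherwise. Define $G_T^-$ like $G$, with the further requirement that $F$ vanish outside $\mathcal B(0,T)$.

For a Poisson process $\omega$, almost surely $G_T^+\downarrow G<\infty$, by compactness. Also $G_T^-\uparrow G$. To see this, take $F$ admissible for $G$. Then $T^{-s}F(T\,\cdot)$ vanishes on $\omega/T$, so it tends to zero in $C^{s-1}_{\rm loc}$ by compactness. Cutting $F$ off at scale $T$ therefore gives a function with seminorm at most $1+o(1)$.

*Step 1: counting close pairs.* Fix $K$ and $T$. A *close pair* is a treated unit $i$ and a control $j$ with $X_i-X_j=\varepsilon u$ and $|u|\le K$. Its *environment* is
$$\omega=\{(X_l-X_i)/\delta:l\ne i,j\}\cap\mathcal B(0,3T).$$
Call the pair *isolated* if the points of $\omega\cup\{0\}$ are at mutual distances at least $\zeta=(\varepsilon/\delta)^{1/(2s)}$. Since $\varepsilon/\delta=o(\zeta)$, distinct isolated pairs have disjoint balls $\mathcal B(X_i,T\delta)$ for large $n$.

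For fixed $u$, the measure $\varepsilon^{-1}(1_A(y)-1_A(y-\varepsilon u))\,dy$ is an average of small translates of $(u\cdot\nu)\mathcal H$. Its positive part converges locally weakly to $(u\cdot\nu)_+\mathcal H$. Indeed, convexity bounds any weak limit from above, and lower semicontinuity bounds it from below.

Conditionally on a close pair at $y$, its environment converges in total variation to $\Pi_{p(y)}\cap\mathcal B(0,3T)$, uniformly for $y$ in compact subsets of $\Omega$. Pairs near $\partial\Omega$ are negligible because $\mathcal H(\partial\Omega)=0$. Hence the expected number of non-isolated close pairs is $o(N_0)$. Moreover, for $c_0>0$,
$$\frac1{N_0}\sum_{\text{isolated}}\tfrac12\big(a(X_i)-c_0G_T^\pm(\omega,u)\big)_+^2\ \to_P\ \int_\Omega\int_{|u|\le K}\frac{p^2(u\cdot\nu)_+}2\,\mathbb E\big(a-c_0G_T^\pm(\Pi_p,u)\big)_+^2\,du\,d\mathcal H.\tag{16}$$
The means converge by the two limits just described. For the variance, deleting a unit changes the sum by a bounded amount, since isolated pairs are separated. It changes the sum only if the unit lies within $3T\delta$ of a close pair. The expected number of such units is $O(N_0)$, so the sum has variance $O(N_0)$.

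By scaling and isotropy, $G(\Pi_p,u)$ has the law of $|u|p^{-(s-1)/k}G$. For $g>0$, polar coordinates give
$$\int_{\mathbb R^k}\tfrac12(u\cdot\nu)_+(a-g|u|)_+^2\,du=\frac{v_{k-1}\,a^{k+3}g^{-(k+1)}}{(k+1)(k+2)(k+3)}.$$
So, as $T\to\infty$ and then $K\to\infty$, the right side of (16) tends to $c_0^{-(k+1)}$ times the limit claimed in the lemma.

*Step 2: lower bound.* $D_n$ is at least the sum, over isolated pairs, of the minimum cost within $\mathcal B(X_i,T\delta)$. Fix an environment with $G_T^+<\infty$, and a competitor $f$ whose cost in this ball is at most $\sup a^2$. Competitors with larger cost already satisfy the bound below.

The function $F=(\varepsilon/\delta)f(X_i+\delta\,\cdot)$ has $[F]_s\le1$, and is $O(\varepsilon/\delta)$ on $(\omega\cap\mathcal B(0,T))\cup\{0\}$. By compactness,
$$f(X_i)-f(X_j)=u\cdot\nabla F(0)+o(1)\le G_T^+(\omega,u)+o(1).$$
For fixed $\omega$, this holds uniformly in $u$, the position of the pair, and the labels. The two units of the pair then cost at least $\frac12(a(X_i)-G_T^+)_+^2-o(1)$.

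The shortfall from this bound is bounded and tends to zero for each $\omega$, so its expected total is $o(N_0)$. Now (16) with $c_0=1$ gives the lower bound. Proposition 3 and (11), applied through the competitor $af$, give $\mathbb ED_n=O(N_0)$ after $\varepsilon$ is replaced by a fixed multiple. Hence $\kappa'_{s,k}<\infty$. It is positive because $G<\infty$ almost surely.

*Step 3: upper bound.* Fix $\eta\in(0,1/2)$. Let $f$ be the function of Proposition 3 at radius $L\varepsilon$. By (11), we can fix $L$ so that $[af]_s\le\eta/t$.

The function $af$ fits every treated unit, and takes a value in $[0,a(X_j)]$ at each control $j$. Take $K\ge L$. By (10), the controls that belong to no close pair have expected total cost at most $C_LK^{2-\beta}N_0$. Non-isolated close pairs cost $o(N_0)$ in expectation.

For each isolated pair, let $F$ attain $G_T^-(\omega,u)$. Add to $af$ the function
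$$\theta\,(\delta/\varepsilon)F\big((\cdot-X_i)/\delta\big),\qquad0\le\theta\le1-2\eta.$$
It has seminorm at most $\theta/t$, and changes no fitted value except the one at $X_j$. Since $\|\nabla^2F\|\le C_T$, it lowers that value by $\theta(G_T^-+o(1))$, uniformly. We can therefore choose $\theta$ so that the new value $y_j$ satisfies
$$0\le y_j\le\big(a(X_i)-(1-2\eta)G_T^-\big)_++o(1).$$
Next subtract $y_j/2$ times a smooth bump of radius $\zeta\delta/2$ that equals one at both units. This has seminorm $O((\zeta\delta)^{-s})=o(1/t)$, affects no other unit, and leaves the pair with cost $y_j^2/2$.

The corrections for different pairs have disjoint supports. The final function thus has seminorm at most $(1-\eta+o(1))/t$, and is admissible for large $n$. Apply (16) with $c_0=1-2\eta$. Letting $T\to\infty$, then $K\to\infty$, and then $\eta\to0$ gives the matching upper bound. ∎
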